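# The Margin Path of Maximum Margin Interval Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum margin interval tree is a regression tree grown greedily from interval-valued outputs, using a hinge loss with a margin hyperparameter. We ask how many different trees one data set can produce as the margin varies. The answer depends sharply on the loss. With $n$ examples, the worst case is $n^{\Theta(\sqrt n)}$ trees for the linear hinge loss and $2^{\Theta(n)}$ for the squared hinge loss. The upper bounds do not depend on the number of features. We give an algorithm that tunes the margin exactly within these bounds. We also show that tuning is NP-hard and that, under the Exponential Time Hypothesis, both exponents are optimal up to constant factors.

## 1 Introduction

In *interval regression*, each example is labeled with a range of acceptable outputs, and the goal is to predict a real number in that range. Such labels arise from censoring in survival analysis and from annotated changepoints in genomics (Rigaill et al., 2013).

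Drouin et al. (2017) introduced the *maximum margin interval tree* (MMIT) for this problem. It is grown top-down, like CART (Breiman et al., 1984), but its leaves minimize a linear or squared hinge loss with a margin $\epsilon$. The margin is chosen by cross-validation.

Each training set therefore defines a sequence of trees, obtained by increasing $\epsilon$ from zero. We call this sequence the *margin path*. Its length determines whether one can examine every tree the method offers, and so find the best margin with certainty. In this work, we determine how long the path can be.

### 1.1 Contributions and organization

Section 3 defines the path and states our three theorems. Our first contribution, in Section 4, is a subexponential bound on the path of the linear hinge loss, together with an exact tuning algorithm. The bound comes from a locality property: the gain of splitting off a few examples depends on only a few interval limits. Our second contribution, in Section 5, is a set of matching constructions in which the tree spells out the digits of its own margin. They show that the bound is tight and that it fails for the squared hinge loss, and they yield optimal lower bounds on the time needed for tuning. Section 6 discusses the scope of these results.

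## 2 Related work

Solution paths have mostly been studied for convex problems, such as the Support Vector Machine (Hastie et al., 2004). They can be exponentially long for that problem (Gärtner et al., 2012) and for the Lasso (Mairal and Yu, 2012). A greedy tree does not solve a convex problem, so these results do not apply to it.

The closest work is in data-driven algorithm design (Gupta and Roughgarden, 2017). Balcan and Sharma (2024) bound the number of behaviors of top-down tree learners with parametric splitting criteria, and enumerate them in output-sensitive time. Our sweep is a variant of their enumeration. Their bounds are exponential in the size of the tree, and their argument would give $(pn)^{O(n)}$ for a fully grown MMIT with $p$ features.

Balcan et al. (2017) show that one parameter can control exponentially many behaviors of linkage clustering. Sharma (2026) proves that tuning one parameter is NP-hard for linkage clustering, the Lasso and gradient descent. Our reductions follow the scheme of that work, in which the parameter encodes choices and the evaluation data test them. We also use the idea of counting optimal solutions by their integer slopes, which is familiar from parametric sequence alignment (Gusfield et al., 1994).

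Later work on MMITs includes forests and empirical comparisons (Nguyen and Hocking, 2025). To our knowledge, the margin path has not been studied, and no subexponential bound or separation between losses was known for paths of this kind.

## 3 Problem

### 3.1 Growing a tree with a given margin

Let $S$ be a set of $n\ge2$ examples. Example $i$ has a feature vector in $\mathbb R^p$ and limits $\underline y_i<\overline y_i$, at least one of which is finite. Let $\phi(z)=z_+$ for the *linear* hinge loss and $\phi(z)=z_+^2$ for the *squared* one. A leaf that contains $A\subseteq S$ and predicts $\mu$ pays

$$\sum_{i\in A}\phi(\underline y_i+\epsilon-\mu)+\phi(\mu-\overline y_i+\epsilon).$$

We substitute $t=2\epsilon$ and $\nu=\mu-\epsilon$. From now on, "limit" means "finite limit". Each limit $v$ has a *breakpoint* $b_v$, equal to $\underline y_i$ for a lower limit and to $\overline y_i-t$ for an upper limit. The cost of $A$ is

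$$c(A)=\min_{\nu}\ \sum_{v\text{ lower}}\phi(b_v-\nu)+\sum_{v\text{ upper}}\phi(\nu-b_v), \tag{1}$$

where the sums run over the limits of $A$. A leaf uses the midpoint of its interval of minimizers, or the finite endpoint if that interval is unbounded.

A *rule* compares one feature with one of its observed values. If a rule splits $A$ into nonempty sets $B$ and $A\setminus B$, its *gain* is $c(A)-c(B)-c(A\setminus B)$. A node is split by the rule of largest gain, provided that this gain is positive and the depth of the node is less than $D$. Ties are broken by a fixed order on the rules. The tree is *fully grown* if $D=\infty$.

### 3.2 The margin path

Let $T_t$ be the resulting tree, regarded as a shape with rules and without its predictions. The *length* of the path is the number of maximal subintervals of $[0,\infty)$ on which $T_t$ is constant. Let $L_1(n,p,D)$ and $L_2(n,p,D)$ be the largest lengths for the linear and squared losses, over data sets with at most $n$ examples and $p$ features.

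**Theorem 1.** *For $p\ge n$ and $D=\infty$,*

$$n^{(1/8-o(1))\sqrt n}\le L_1\le n^{(8+o(1))\sqrt n}\qquad\text{and}\qquad 2^{n/9-1}\le L_2\le 8^{n+o(n)}.$$

*The upper bounds hold uniformly for all $p$ and $D$. The lower bounds count distinct partitions of $S$ into leaves.*

The two losses behave alike up to a depth of about $\sqrt n$.

**Theorem 2.** *Fix $\alpha>0$. Then $L_1(n,n,D)=n^{\Theta(D)}$ for $1\le D\le n^{1/2-\alpha}$, and $L_2(n,n,D)=n^{\Theta(D)}$ for $1\le D\le n^{1-\alpha}$.*

The *validation error* of a tree is the mean squared distance from its predictions to the target intervals of a validation set. In the *tuning problem*, we are given rational training and validation sets, a depth limit and a rational target. We must decide whether some $\epsilon\ge0$ gives a validation error at most the target. Let $|I|$ be the bit length of the input.

**Theorem 3.** *Tuning can be solved in time $n^{O(\sqrt n)}|I|^{O(1)}$ for the linear loss and $2^n|I|^{O(1)}$ for the squared loss. It is NP-hard for both, even with binary features, $D=\infty$ and target zero. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $n^{o(\sqrt n)}|I|^{O(1)}$ and $2^{o(n)}|I|^{O(1)}$, respectively.*

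## 4 Algorithm

We first describe how the decision at one node depends on $t$. We then bound the number of sets that can ever be nodes.

### 4.1 Definitions

Let $m=m(A)$ be the number of upper limits of $A$. Let $b_{(1)}\ge b_{(2)}\ge\cdots$ be all its breakpoints, with $b_{(0)}=\infty$ and $b_{(j)}=-\infty$ past the end of the list.

**Lemma 1.** *(a) For the linear loss, the minimizers in (1) are the $\nu$ with $b_{(m+1)}\le\nu\le b_{(m)}$, and*

$$c(A)=\sum_{j\le m}b_{(j)}-\sum_{v\text{ upper}}b_v. \tag{2}$$

*(b) For the squared loss, $[0,\infty)$ is covered by at most $(n+1)^2$ closed intervals, on each of which $c(A)$ is a polynomial in $t$ of degree at most two.*

*For both losses, the prediction is piecewise affine in $t$, with $O(n^2)$ pieces.*

*Proof.* (a) Since $(\nu-b)_+=(b-\nu)_++\nu-b$, the objective equals $m\nu+\sum_v(b_v-\nu)_+-\sum_{\text{upper}}b_v$. The first two terms add up to at least $\sum_{j\le m}b_{(j)}$, with equality exactly for the stated $\nu$. The order of the breakpoints changes only when a lower and an upper breakpoint meet, which happens for at most $n^2$ values of $t$.

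(b) The set $W$ of limits with positive loss at a minimizer consists of the $i$ largest lower limits and the $j$ smallest upper limits, for some $0\le i,j\le n$. Fix a nonempty $W$ of this form, and let $\nu_W(t)$ be the mean of its breakpoints. Require that, at $\nu_W(t)$, the hinges in $W$ have nonnegative arguments and the others have nonpositive arguments. These are linear inequalities in $t$, so they define an interval. On this interval $\nu_W$ is a stationary point, and

$$c(A)=\sum_{v\in W}b_v^2-\frac1{|W|}\Big(\sum_{v\in W}b_v\Big)^2. \tag{3}$$

The empty set accounts for the interval on which $c(A)=0$. There, the minimizers range from the largest lower breakpoint to the smallest upper one. Elsewhere, the objective is strictly convex near a minimizer, so the minimizer is unique. ∎

### 4.2 Tracing the path

The *decision* at $A$ is the selected rule, or "stop" if no gain is positive. Let $\rho\le\min(pn,2^n)$ bound the number of distinct splits of a node.

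**Lemma 2.** *For each $A$, one can compute in polynomial time a set $\mathrm{Crit}(A)$ such that the decision at $A$ is constant on each component of $(0,\infty)\setminus\mathrm{Crit}(A)$. Its size is $O(n^4)$ for the linear loss and $O(n^2\rho^2)$ for the squared loss.*

*Proof.* For the linear loss, cut at the at most $n^2$ values where the order of the breakpoints changes. Between two cuts, (2) is affine in $t$. Its slope is the number of lower limits among the $m$ largest breakpoints, an integer in $[0,|A|]$. Every gain is thus affine, with an integer slope in $[-n,n]$. The ranking of rules with equal slopes does not depend on $t$, which leaves at most $2n+1$ candidates. Add the points where two of them cross or one crosses zero.

For the squared loss, each gain has $O(n^2)$ quadratic pieces. Take the endpoints of these pieces, and the isolated zeros of the gains and of their pairwise differences. ∎

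The algorithm starts at $t=0$ and repeats three steps.

1. Grow $T_t$.
2. Grow the tree $T_{t+}$, which uses at each node the decision that holds just to the right of $t$.
3. Move to the smallest $t'>t$ that lies in $\mathrm{Crit}(A)$ for some node $A$ of $T_{t+}$. Stop if there is none.

The tree equals $T_{t+}$ on $(t,t')$. By Lemma 1, its validation error on this interval has polynomially many quadratic pieces, which we compare with the target. Every critical value is a root of a polynomial of degree at most two computed directly from the data, so each iteration takes polynomial time.

Let $\mathcal N$ be the family of sets that occur as a node for some $t$, and let $M=\sum_{A\in\mathcal N}|\mathrm{Crit}(A)|$. The path has length at most $2M+2$, and the running time is at most $|\mathcal N|\cdot|I|^{O(1)}$.

### 4.3 Complexity analysis

We always have $|\mathcal N|\le2^n$ and $|\mathcal N|\le(2pn)^{D+1}$. These give the upper bounds for the squared loss in Theorems 1 and 3, and both upper bounds in Theorem 2.

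For the linear loss, we can do much better. Drouin et al. showed that adding one hinge moves the minimum pointer of their dynamic program by at most one position. The next lemma is the counterpart of that fact for gains.

**Lemma 3.** *Use the linear loss, and fix a total order of the limits that agrees with their breakpoints. The gain of splitting $B$ off from $A$ is a sum of at most $3|B|$ terms $\pm b_v$. These terms are determined by $A$, $B$ and the order.*

*Proof.* Let $Q(A)$ be the set of the $m(A)$ largest limits of $A$. The last sum in (2) is additive over examples, so the gain is

$$\sum_{v\in Q(A)}b_v-\sum_{v\in Q(A\setminus B)}b_v-\sum_{v\in Q(B)}b_v.$$

Every limit has coefficient $-1$, $0$ or $1$, and at most $2|B|$ limits belong to $B$. Suppose that $h$ limits of $B$ lie in $Q(A)$. The rest of $Q(A)$ consists of the $m(A)-h$ largest limits of $A\setminus B$, while $Q(A\setminus B)$ consists of the $m(A)-m(B)$ largest. All but $|h-m(B)|$ of these terms cancel. Finally, $0\le h\le m(B)+|B|$ and $m(B)\le|B|$ give $|h-m(B)|\le|B|$. ∎

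Splits that remove few examples can therefore be compared using a coarse description of $t$. Splits that remove many examples are rare on any one branch. Balancing the two cases gives the bound.

**Lemma 4.** *For the linear loss, $|\mathcal N|\le n^{(8+o(1))\sqrt n}$.*

*Proof.* Let $K=\lceil\sqrt n\rceil$. Let $\mathcal F$ be the set of affine functions of $t$ that are sums of at most $3K$ terms $\pm b_v$, so that $|\mathcal F|\le(4n+1)^{3K}$. Cut $[0,\infty)$ wherever two distinct members of $\mathcal F$ agree. Call the cut points and the remaining intervals *cells*. There are at most $|\mathcal F|^2$ cells.

On a cell $J$, the difference of any two members of $\mathcal F$ has constant sign. In particular, one total order of the limits is valid throughout $J$. With this order, Lemma 3 assigns to each split an affine gain, whose slope is an integer in $[-n,n]$. Call a split *thin* if one of its sides has at most $K$ examples. For every set $A$, the following are then the same for all $t\in J$:

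- the best thin rule at $A$, because the gains of thin splits belong to $\mathcal F$;
- the best rule at $A$ among those whose gain has a given slope.

Now let $A$ be a node of $T_t$ with $t\in J$ and $|A|>K$. Let $S=A_0\supset A_1\supset\dots\supset A_r=A$ be its branch, where $r<n$.

If $|A_j\setminus A_{j+1}|\le K$, then the rule used at $A_j$ is its best thin rule, and $A_{j+1}$ is the only side with more than $K$ examples. Hence $A_j$ and $J$ determine $A_{j+1}$.

At most $n/K\le\sqrt n$ steps remove more than $K$ examples. For each of them, record the index $j$, the slope of the selected rule and the side taken. There are at most $2n(2n+1)\le6n^2$ possible records, and the record together with $A_j$ and $J$ determines $A_{j+1}$.

So $A$ is determined by $J$, $r$ and at most $\sqrt n$ records. Adding the sets of size at most $K$ gives

$$|\mathcal N|\le(n+1)^K+(4n+1)^{6K}\,n\,(6n^2+1)^{\sqrt n}=n^{(8+o(1))\sqrt n}.\qquad∎$$

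Together with Lemma 2, this proves the remaining upper bounds. Lemma 4 does not use the form of the rules. The bound on the length therefore holds for any fixed ordered family of rules, including oblique and categorical ones.

## 5 Results

We now construct data sets with long paths, using the following conventions.

A *lower example of value $v$* has target $(v,\infty)$, and an *upper example of value $v$* has target $(-\infty,v)$. Each feature is the indicator of a set that contains only lower examples or only upper examples. Splitting a node $A$ on a feature $F$ *peels* off $F\cap A$, which has cost zero and becomes a leaf. The gain is $c(A)-c(A\setminus F)$. The tree is thus a chain, and we call its unpeeled node the *trunk*.

Each construction has stages $a=1,\dots,k$ and a base $q\ge2$, whose digits are $i=0,\dots,q-1$. Call $t\in(0,1)$ *generic* if it is not a multiple of $q^{-k}$. Let $d_1,\dots,d_k$ be its first $k$ digits, and let $\theta_a=\sum_{a'\le a}d_{a'}q^{-a'}$. Define

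$$\psi_a(i,\xi)=i\xi-\tfrac12 i(i+1)q^{-a}.$$

**Observation 1.** For generic $t$, the unique digit that maximizes $\psi_a(i,t-\theta_{a-1})$ is $d_a$. Indeed, $\psi_a(i,\xi)-\psi_a(i-1,\xi)=\xi-iq^{-a}$.

Stage $a$ will select a feature indexed by $d_a$, so that all $q^k$ digit strings give different partitions. To do so, it must recover $\theta_{a-1}$ from the examples that earlier stages left in the trunk.

### 5.1 Shallow trees with the linear loss

The simplest method is to leave a separate copy of each digit for every later use.

**Lemma 5.** *For the linear loss, some data set with at most $2k^2q^2$ examples and $kq$ features produces $q^k$ partitions at depth $k$.*

*Proof.* Use the following lower examples, all of positive value:

- for each stage $a$, a *clock* $z_a$ of value $(k+1-a)H$;
- for each $a$ and $i$, a group $Y_{a,i}$ of $i+1$ examples of equal value;
- for $a'<a$ and digits $j,i$, an example $w(a',j;a,i)$ of value $q-ijq^{-a'}$.

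There are at most $k^2q^2$ of them. Add $k^2q^2$ upper examples of value $0$ that belong to no feature. By (2), the gain of a peel is the sum of $(\text{value}+t)$ over the peeled examples.

The feature $F_{a,i}$ contains $z_a$, the group $Y_{a,i}$, all examples $w(a',j;a,i)$, and the set

$$O_{a,i}=\{w(a,j;a'',i'):\ j\ne i,\ a''>a,\ 0\le i'<q\}.$$

The size of $O_{a,i}$ does not depend on $i$, and its total value $\gamma_{a,i}$ is at most $kq^3$. Give $Y_{a,i}$ the total value $2kq^3-\gamma_{a,i}-\frac12i(i+1)q^{-a}$. Let $H$ exceed the sum of $(\text{value}+1)$ over all lower examples other than clocks. For $t\in(0,1)$, step $a$ then peels some $F_{a,i}$.

Let $t$ be generic, and suppose that each earlier stage $a'$ peeled $F_{a',d_{a'}}$. Then $w(a',j;a,i)$ remains exactly when $j=d_{a'}$, and $O_{a,i}$ is intact. The gain of $F_{a,i}$ is therefore $\psi_a(i,t-\theta_{a-1})$ plus a term independent of $i$. Observation 1 completes the induction. ∎

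Taking $k=D$ and $q=\lfloor\sqrt{n/2}/D\rfloor$ proves the lower bound on $L_1$ in Theorem 2.

### 5.2 The squared loss needs a constant number of examples per bit

By (3), a gain under the squared loss depends on the sum of all the active breakpoints. A digit can thus be stored once and read any number of times.

**Lemma 6.** *For the squared loss, there is a data set with $n=k(6q-3)+1$ examples and $2kq$ features, including features $F_{a,i}$, with the following properties. For every $t\ge0$, the fully grown tree uses exactly one feature $F_{a,\cdot}$ for each $a$, at step $2a-1$, and its trunk ends as a single upper example of negative value. For generic $t$, it uses $F_{a,d_a}$.*

*Proof.* Set $H=9q$, $W=2kH$, $\Lambda=3n^3W^2$ and $\eta=1/(10q\Lambda)$. There is one upper example, of value $-\Lambda$, which belongs to no feature. Stage $a$ has the following lower examples, all with values in $[0,W]$:

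- a group $Z_a$ of $3q-4$ examples of equal value, with total $2(k+1-a)H$;
- an example $z_a$ of value $(2(k+1-a)-1)H$;
- for each $i$, a pair $X_{a,i}$ with values $2+i\eta\pm\beta_{a,i}$, where $\beta_{a,i}\in[0,1]$ is chosen below;
- for each $i$, a memory example $w_{a,i}$ of value $iq^{-a}$.

The features, each of size $3q-2$, are

$$F_{a,i}=Z_a\cup X_{a,i},\qquad G_{a,i}=\{z_a\}\cup\bigcup_{j\ne i}\big(X_{a,j}\cup\{w_{a,j}\}\big).$$

*Order of the peels.* Suppose that the trunk has $N$ examples and that its lower values add up to $\Sigma$. Put $u=\Lambda+t-\Sigma\ge2n^3W^2$. The mean breakpoint $-u/N$ lies between $-\Lambda-t$ and $0$, so (3) applies to the set of all limits of the trunk. Peeling $s\ge1$ examples, whose values have sum $\sigma$ and sum of squares $r$, therefore has gain

$$r+\frac{(u+\sigma)^2}{N-s}-\frac{u^2}{N}>0. \tag{4}$$

We have $\sigma\le nW$ and $r\le nW^2$. Hence a peel with more examples beats one with fewer by at least $u^2/n^2-unW-2n^2W^2>0$. Between peels of equal size, a sum that is larger by at least $1$ wins by at least $2u/n-nW^2>0$.

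The tree therefore peels a feature that is still intact whenever there is one. By the choice of $H$, it prefers intact features in the order $F_{1,\cdot},G_{1,\cdot},F_{2,\cdot},G_{2,\cdot},\dots$. Once $F_{a,i}$ is peeled, the only intact feature of stage $a$ is $G_{a,i}$. Once that is peeled, only $w_{a,i}$ remains of the stage. After step $2k$, the remaining memory examples are peeled by $G$-features, since (4) is positive.

*Choice of the digit.* Let $t$ be generic, and suppose that the earlier stages selected $d_1,\dots,d_{a-1}$. At the start of stage $a$ we have $\Sigma=\theta_{a-1}+\Sigma_a$, where $\Sigma_a$ is the total value of stages $a,\dots,k$. Put $\xi=t-\theta_{a-1}$ and

$$\Lambda_a=\Lambda-\Sigma_a+2(k+1-a)H+4\ \in[0,\Lambda].$$

For the feature $F_{a,i}$, we have $u+\sigma=\Lambda_a+\xi+2i\eta$. Both $\Lambda_a$ and $N_a=N-s$ are independent of the digits and of the $\beta$'s. Up to a term independent of $i$, the gain (4) is

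$$2\beta_{a,i}^2+8i\eta+2i^2\eta^2+\frac{4i\eta}{N_a}(\Lambda_a+i\eta+\xi).$$

Choose

$$\beta_{a,i}^2=1-4i\eta-i^2\eta^2-\frac{2i\eta}{N_a}\Big(\Lambda_a+i\eta+\frac{i+1}{2}\,q^{-a}\Big).$$

This lies in $[0,1]$ because $i\eta\le1/(10\Lambda)$. The preceding expression becomes $2+(4\eta/N_a)\,\psi_a(i,\xi)$, and Observation 1 applies. ∎

Taking $q=2$ and $k=\lfloor(n-1)/9\rfloor$ proves the lower bound on $L_2$ in Theorem 1. Taking $k=\lceil D/2\rceil$ and $q=\lfloor n/(6k)\rfloor$ proves the one in Theorem 2.

**Observation 2.** The data can be made rational by rounding each $\beta_{a,i}$, within $[0,1]$, to accuracy $\eta q^{-k}/(8n)$. The argument on the order of the peels is unaffected. At the midpoint of each of the $q^k$ generic intervals, the correct digit wins by at least $2\eta q^{-k}/n$. Rounding changes the difference between the gains of two features $F_{a,\cdot}$ by at most half of this. So all digit strings still occur.

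### 5.3 Deep trees with the linear loss

Lemma 5 gives only $2^{\Omega(\sqrt n)}$ trees. To match Lemma 4, we must extract a digit in base $k$ while consuming only $O(k)$ examples.

We store each digit in one breakpoint. A split can then read all the stored digits by moving the minimum of (1) across them. Such a split removes $\Theta(k)$ examples, but only if it is selected. We therefore let it compete against $k$ small splits in turn, and arrange for it to win only once.

**Lemma 7.** *Let $q=k\ge2$. For the linear loss, there is a data set with $16k^2+12k$ examples and $2k^2+k$ features, including features $R_{a,i}$, with the following properties.*

1. *For every $t\in[0,1]$, the fully grown tree uses exactly one feature $R_{a,\cdot}$ for each $a$. The leaf that this feature peels predicts more than $k+2$, and the final trunk predicts $k+1+\epsilon$.*
2. *For generic $t$, the tree uses $R_{a,d_a}$.*
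3. *For every $t\ge0$, the final trunk predicts at least $k+1+\epsilon$.*

*Proof.* Let $H=100k^2$ and $E_a=(k+2)(k+1-a)H$. The examples are listed below. The constants $\gamma_{a,i}\in[0,3k(k+1)]$ are defined in (6).

| Zone | Name | Type | Number | Value |
|---|---|---|---|---|
| high | $z_{a,i}$ | lower | one per $(a,i)$ | $(i+1)H$ |
| high | $e_{a,i}$ | lower | one per $(a,i)$ | $E_a-\gamma_{a,i}$ |
| high | $B_a$ | lower | $3k$ per $a$ | $E_a/(3k)$ |
| middle | buffer | lower | $7k$ | $k+1$ |
| middle | probe | upper | $1$ | $k+1$ |
| middle | $w_{a,i}$ | lower | one per $(a,i)$ | $k-a+ik^{-a}$ |
| middle | filler | lower | $5k^2$ | $0$ |
| low | $U_a$ | upper | $5k$ per $a$ | $-(E_a-H)/(5k)$ |
| low | base | upper | $5k-1$ | $-1$ |

The features are the sets $U_a$ and

$$P_{a,i}=\{z_{a,i},e_{a,i}\},\qquad R_{a,i}=\{z_{a,i}\}\cup B_a\cup\{w_{a,j}:j\ne i\}.$$

Assume until the last paragraph that $t\in[0,1]$. High breakpoints exceed $k+2$, low ones are negative, and middle ones lie in $[0,k+1]$. In decreasing order, the middle zone consists of the buffer, the probe, the examples $w_{1,\cdot},\dots,w_{k,\cdot}$ and the filler.

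*Cost of the trunk.* Let $h$ be the number of upper examples in the trunk minus the number of high examples. Initially, $h=5k$. The trunk always has at least $15k$ middle examples. So for $0\le h\le15k$, Equation (2) reads

$$c=\sum_{\text{high}}b_v+\sum_{\text{low}}|b_v|+\mathrm{top}_h-(k+1-t), \tag{5}$$

where $\mathrm{top}_h$ is the sum of the $h$ largest middle breakpoints.

Define the *nominal gain* of a peel as the total absolute value of its high and low examples, counting $e_{a,i}$ as $E_a$. It is a multiple of $H$, because $B_a$ and $U_a$ are always peeled whole.

Suppose that $5k\le h\le10k$. Any peel changes $h$ by at most $5k$, so (5) holds before and after it. The true gain then differs from the nominal gain by at most $15k(k+1)+3k(k+1)<H/2$. Thus a larger nominal gain always wins, and a positive nominal gain implies a positive gain.

*Order of the peels.* We claim that stage $a$ starts with $h=5k$, with stages $a,\dots,k$ intact, and with only one example $w_{a',\cdot}$ left from each earlier stage $a'$. This holds for $a=1$. During stage $a$, features of earlier stages have nominal gain $0$, and those of later stages have nominal gain at most $E_a-2H$. The feature $U_a$ has nominal gain $E_a-H$.

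The stage begins with rounds $i=k-1,\dots,0$. In round $i$, the largest nominal gain is $E_a+(i+1)H$. It is attained only by $P_{a,i}$ and, if $B_a$ is still present, by $R_{a,i}$. Either choice removes $z_{a,i}$.

After these rounds, the high examples left from the stage are either $B_a$ or a single $e_{a,i}$. They have nominal gain $E_a$ and are peeled next, in the first case by some $R_{a,i}$. At this point, exactly one feature $R_{a,\cdot}$ has been used, one $w_{a,\cdot}$ remains, and $h=10k$. Then $U_a$ is peeled, which restores $h=5k$ and proves the claim.

After stage $k$, a peel can only remove an example $w_{a,i}$. This does not change $\mathrm{top}_{5k}=5k(k+1)$, so the trunk is a leaf. Its only minimizer is $\nu=k+1$. A leaf peeled by $R_{a,i}$ contains $B_a$ and no upper example, so it predicts more than $k+2$. This proves property 1.

*Choice of the digit.* Let $t$ be generic, and suppose that the earlier stages selected $d_1,\dots,d_{a-1}$. Consider round $i$ with $B_a$ still present, so that $h=7k-2i-2$.

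Peeling $P_{a,i}$ gives $h=7k-2i$ and $\mathrm{top}_h=(7k-2i)(k+1)$.

Peeling $R_{a,i}$ gives $h=10k-2i-1$. In that case, $\mathrm{top}_h$ includes the buffer, the probe and the $a$ examples $w_{1,d_1},\dots,w_{a-1,d_{a-1}},w_{a,i}$. It also includes the $3k-2i-2-a\ge0$ largest values among the filler and the examples $w_{a',j}$ with $a'>a$. Let $\sigma_{a,i}$ be the sum of these last values, which does not depend on the earlier digits. Define

$$\gamma_{a,i}=(2i+1)(k+1)+\sum_{a'\le a}(k-a')+\sigma_{a,i}. \tag{6}$$

This is a sum of $3k-1$ numbers in $[0,k+1]$, so it lies in the stated range.

The second value of $\mathrm{top}_h$ exceeds the first by $\gamma_{a,i}+\theta_{a-1}+ik^{-a}-t$. On the other hand, $R_{a,i}$ removes $\gamma_{a,i}$ more high value than $P_{a,i}$ does. By (5),

$$\mathrm{gain}(R_{a,i})-\mathrm{gain}(P_{a,i})=t-\theta_{a-1}-ik^{-a}.$$

As $i$ decreases, this is negative until $i=d_a$, where it is positive. This proves property 2.

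*Arbitrary margins.* Let $t\ge0$. The trunk always contains the buffer and the filler, which together outnumber all the upper examples. By Lemma 1(a), its minimizers satisfy $\nu\ge0$. If the final trunk contained some $U_a$, these examples would have positive loss, and peeling them would have positive gain. So the final trunk has only $5k$ upper examples, fewer than the size of the buffer. Lemma 1(a) now gives $\nu\ge k+1$, which is property 3. ∎

The $k^k$ digit strings give distinct partitions, since $z_{a,d_a}$ is the only example $z_{a,\cdot}$ that shares a leaf with $B_a$. Taking $k=(1/4-o(1))\sqrt n$ completes the proof of Theorem 1.

### 5.4 The tuning algorithm is optimal under ETH

ETH implies that 3-SAT with $k$ variables cannot be solved in time $2^{o(k)}$ (Impagliazzo et al., 2001). We also use the NP-hard problem $k\times k$ Clique. Its input is a graph on a $k\times k$ table of vertices, and it asks for a clique with one vertex in each row. Under ETH, it cannot be solved in time $2^{o(k\log k)}$ (Lokshtanov et al., 2018, Theorem 2.4).

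*Proof of the lower bounds in Theorem 3.* For the squared loss, take a formula with $k$ variables. Use the training set of Lemma 6 with $q=2$, rounded as in Observation 2, so that $n=9k+1$. For each clause, create a validation example with target $(0,\infty)$. Its feature $F_{a,i}$ is $1$ if setting variable $a$ to $i$ satisfies the clause, and all its other features are $0$.

Every margin selects an assignment, and every assignment is selected by some margin. A satisfied clause is sent to a leaf $Z_a\cup X_{a,i}$, whose prediction is positive. An unsatisfied clause reaches the final trunk, whose prediction is negative. So zero error is attainable exactly when the formula is satisfiable.

For the linear loss, take an instance of $k\times k$ Clique and use the training set of Lemma 7. Create a validation example with all features $0$ and target $(-\infty,k+\frac32)$. By properties 1 and 3, it has zero error exactly when $t\le1$.

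For each pair of nonadjacent vertices $(a,i)$ and $(a',j)$ in different rows, add a validation example with target $(k+2,\infty)$. Its features $R_{a,i'}$ with $i'\ne i$ and $R_{a',j'}$ with $j'\ne j$ are $1$, and the others are $0$. For $t\le1$, property 1 shows that this example has positive error exactly when the tree uses both $R_{a,i}$ and $R_{a',j}$. By property 2, every choice of one vertex per row occurs. So zero error is attainable exactly when the clique exists.

Both reductions take polynomial time. We have $n=O(k)$ in the first and $\sqrt n\log n=O(k\log k)$ in the second, which gives the stated bounds. ∎

Because the target is zero, the smallest validation error cannot be approximated within any factor in polynomial time unless P = NP.

## 6 Discussion and conclusions

We showed that the two MMIT losses have margin paths of very different worst-case lengths, and that these lengths also govern the time needed for exact tuning. The property that bounds pointer moves in the dynamic program of Drouin et al. is what keeps the path of the linear loss subexponential. Three remarks clarify the scope of these results.

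**Real-valued outputs.** If every target is $(y_i-w,y_i+w)$ and $\epsilon\le w$, the loss is $\phi(|\mu-y_i|-(w-\epsilon))$. This is the insensitive loss of Support Vector Regression (Vapnik, 1995), with tube radius $w-\epsilon$. In our constructions, we can replace the infinite limits by finite ones so that all intervals have the same large width. For $t\in[0,1]$, this changes no cost $c(A)$, since some minimizer lies within the range of the original breakpoints, where the new hinges vanish. Theorems 1 and 2 therefore also hold for ordinary regression trees as the tube radius varies.

**The role of greediness.** With the linear loss, the tree of smallest total cost in any fixed finite ordered class changes only $O(n^3)$ times. On each of the $O(n^2)$ intervals where the breakpoints keep their order, the cost of every tree is affine with a slope in $\{0,\dots,n\}$. The lower envelope of these costs thus has at most $n+1$ pieces. The long path of Lemma 7 is caused by the greedy choices.

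**When the path is short.** Our constructions use many features and many bits, and both are necessary. Every node is a box, so $|\mathcal N|\le(n+1)^{2p}$, and tuning takes polynomial time for fixed $p$. Suppose instead that the limits are integers in $[-B,B]$. For the linear loss, every critical value is a fraction with numerator at most $4nB$ and denominator at most $2n$, so the path has length $O(n^2B)$. For the squared loss, (3) shows that every critical value is a root of an integer polynomial of degree at most two with coefficients of size $(nB)^{O(1)}$. In both cases, the algorithm runs in time polynomial in $B$ and $|I|$.

Several questions remain open. The constants in the exponents of Theorem 1 do not match, and we do not know the length of the path when the limits are randomly perturbed. Our results are also worst-case, so it would be useful to measure the path on real data sets.
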